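# Exact recovery from undersampled k-space data using local low-rank regularizers with overlapping patches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local low-rank (LLR) regularizers with overlapping patches are widely used in dynamic magnetic resonance imaging (MRI), and their smooth versions can be minimized with convergence guarantees. To our knowledge, no theorem says that the minimizer is the true image sequence. We prove such a theorem for randomly undersampled multicoil Cartesian acquisitions. No individual patch needs to be incoherent: the sampling density only has to dominate two profiles that are averaged over patches and shifts. When individual k-space points are sampled, every sequence is recovered from a number of samples proportional to its local degrees of freedom, up to a squared logarithm. We also show that overlap can lower the required sampling rate from nearly one to nearly zero. For noisy data, approximately low-rank patches, and Huber-based smoothing, we prove error bounds whose constants, under point sampling, depend only logarithmically on the image size. These bounds imply a sharper local guarantee for tail regularizers and linear convergence of smoothing with continuation.

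## 1. Introduction

LLR methods estimate $N$ images of $M$ voxels each, stored as the columns of a matrix $X\in\mathbb C^{M\times N}$, by solving

$$
\hat X\in\arg\min_Z\ \tfrac12\|\mathcal AZ-Y\|^2+\beta R(Z),\qquad R(Z)=\frac1{|\Lambda|}\sum_{Q\in\mathcal Q}\|\Pi_QZ\|_* . \tag{1.1}
$$

Here $\mathcal A$ models the acquisition, $\Pi_Q$ keeps the rows in the patch $Q$ and zeroes the others, and $\mathcal Q$ consists of the patches of $|\Lambda|$ shifted tilings of the image. This model is common in dynamic MRI [2], where several shifts are used to suppress block artifacts [3, 4]. Overlap makes (1.1) difficult for proximal methods. Lobos, Salazar Cavazos, Nadakuditi and Fessler [1] addressed this by applying a smooth Huber potential to each singular value, so that gradient-based methods apply. They also observed better image quality when only the tail singular values are penalized. Their work leaves a basic question open: how many samples are needed for the minimizer to be the true sequence?

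For a single patch covering the image and one uniform coil, the problem is matrix completion in k-t space [5, 6]. The closest result to ours is that of Chen, Bhojanapalli, Sanghavi and Ward [7], who showed that any low-rank matrix can be completed when its entries are sampled according to leverage scores. With smaller patches this reduction fails, because every Fourier sample mixes all patches and overlapping patches share unknowns. Uniform hypotheses such as the null space property, used for example in [8], also fail. Indeed, a sequence with one nonzero frame has patches of rank at most one and can lie in the null space of $\mathcal A$.

Existing guarantees concern other models or other measurements. They include global low rank with Gaussian measurements of each column [9], structured low-rank liftings [10], local low rank with directly observed entries [11], decomposition of fully observed matrices [12], and demixing with Gaussian encoders [13]. For sparse vectors there are results on line sampling [14], parallel acquisition [15], and redundant transforms [16].

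The contributions of this paper are the following:

- We prove exact recovery for any set of shifts, allowing readout lines, coil sensitivities, and variable density. For point sampling, the number of samples is optimal up to a squared logarithm.
- We construct sequences that overlapping patches recover from a vanishing fraction of k-space, while every non-overlapping tiling with the same patch size fails at nearly full sampling.
- We bound the error of the smooth estimators of [1] under noise and model mismatch, and derive guarantees for the tail regularizer and for continuation.
- We give a signal-independent Cartesian sampling density for compartment models.

The proofs adapt the golfing scheme of Gross [6] and the weighted norms of [7]. Two additional ingredients are needed. We iterate an average of tangent-space projectors, which is not itself a projector, and we use norms that are local in frequency to control spectral leakage between patches. The stability proof uses the chaining argument of Rudelson and Vershynin [17], in the spirit of the weak restricted isometry property of Candès and Plan [18].

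Section 2 describes the model. Section 3 states the recovery theorem, Section 4 studies overlap, and Section 5 treats Huber-based regularizers. Section 6 applies the results to Cartesian MRI, and Section 7 concludes. The proofs are in the appendices.

*Notation.* We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms. A superscript $*$ denotes the adjoint, and $e_t$ is a standard basis vector. Constants $C$ depend only on the dimension $d$ introduced below and may change between occurrences.

## 2. Local low-rank models and their sampling profiles

### 2.1. Patches

A voxel is $x=(x_0,y)\in\mathbb Z_{M_0}\times\mathcal K$, where $\mathcal K=\mathbb Z_{M_1}\times\dots\times\mathbb Z_{M_d}$. The coordinate $x_0$ is the readout direction and $y$ collects the phase-encoding directions. Two-dimensional Cartesian imaging has $d=1$. We call the case $M_0=1$ *point sampling*.

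Patches are boxes of size $n_0\times\dots\times n_d$, where $n_i$ divides $M_i$. Put

$$
P=\prod_{i=0}^dn_i,\qquad B_i=\frac{M_i}{n_i},\qquad B=\prod_{i=1}^dB_i .
$$

Let $\Lambda$ be any nonempty set of distinct circular shifts of the tiling by such boxes. We abbreviate $|\Lambda|^{-1}\sum_Q$ by $\sum'_Q$, so that $\sum'_Q\Pi_Q=I$.

A patch resolves frequency only at the scale $B_i$. We express this through the weight

$$
\Phi(k)=\prod_{i=1}^d\big(1+|k_i|/B_i\big)^{-2},\qquad k\in\mathcal K,
$$

where $|k_i|$ is the circular distance to zero. Convolution on $\mathcal K$ is $(f*g)(k)=\sum_lf(k-l)g(l)$.

### 2.2. Forward operator

Let $S(x)\in\mathbb C^{N_c}$ be the vector of known coil sensitivities, normalized so that $\|S(x)\|=1$. After a unitary Fourier transform along the readout, acquiring phase encode $k$ in frame $t$ gives $A_kXe_t$, where

$$
[A_kz]_{(j,x_0)}=|\mathcal K|^{-1/2}\sum_yS_j(x_0,y)\,e^{-2\pi\mathrm i\sum_ik_iy_i/M_i}\,z(x_0,y).
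$$

These matrices satisfy

$$
\sum_kA_k^*A_k=I,\qquad\|A_k\Pi_Q\|^2\le1/B,\qquad\|A_k\Pi_Q\|_F^2=n_0/B. \tag{2.1}
$$

Each pair $(k,t)$ enters the mask $\Omega$ independently with probability $p_{kt}$, and $\mathcal AX=(A_kXe_t)_{(k,t)\in\Omega}$. We assume $p_0:=\min p_{kt}\ge(MN)^{-1}$ and set $\lambda=\log(2N_cMN)$.

Two constants describe the coils. The first is the smallest $\gamma\ge1$ such that

$$
\|A_k\Pi_QA_l^*\|\le\frac\gamma B\,\Phi(k-l)^{1/2}\quad\text{for all }k,l,Q. \tag{2.2}
$$

It is bounded when the sensitivities are smooth at the scale of a patch. Specifically, suppose that their mixed differences in $y$ satisfy

$$
\|\Delta^\alpha S(x)\|\le D\prod_{i=1}^dn_i^{-\alpha_i},\qquad\alpha\in\{0,1\}^d. \tag{2.3}
$$

Then $\gamma\le CD^2$ (Appendix A).

The second constant describes locality. Partition the row indices $(j,x_0)$ into *groups* in any way, and let $A_{kg}$ consist of the rows of $A_k$ in group $g$. Let $\mathcal Q_g$ be the set of patches with $A_{kg}\Pi_Q\ne0$; it does not depend on $k$. Write $g\sim h$ when $\mathcal Q_g\cap\mathcal Q_h\neq\emptyset$, and put $\chi=\max_g\#\{h:h\sim g\}$. A single group gives $\chi=1$. For line sampling, grouping by strips of $n_0$ consecutive readout positions gives $\chi\le3$.

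### 2.3. Sampling profiles

Fix $X$ and integers $0\le r_Q\le\operatorname{rank}(\Pi_QX)$. Let $U_Q$ and $V_Q$ be the orthogonal projectors onto the leading $r_Q$ left and right singular vectors of $\Pi_QX$. Put

$$
\bar U=\sum\nolimits'_QU_Q,\qquad s=\sum\nolimits'_Qr_Q,\qquad\tau=\sum\nolimits'_Q\sum_{i>r_Q}\sigma_i(\Pi_QX).
$$

Thus $s$ is the total rank of a tiling and $\tau$ is its total tail, both averaged over the shifts.

**Definition 2.1 (Frequency and time profiles).** Let $\ell_{kg}=\operatorname{tr}(A_{kg}\bar UA_{kg}^*)$. The profiles of $X$ are

$$
\mu_k=\frac1B\sum_l\Phi(k-l)\max_g\ell_{lg},\qquad\nu_t=\max_g\frac1B\sum\nolimits'_{Q\in\mathcal Q_g}\|V_Qe_t\|^2 .
$$

For point sampling with one group, $\mu$ is a smoothed average power spectrum of the spatial singular vectors. The value $\nu_t$ is the mean leverage of frame $t$ over all patches. A brief event can give a frame leverage one in some patches and still contribute little to $\nu_t$.

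## 3. Exact recovery using local low-rank regularizers

The following theorem is the main result. Appendix B gives its proof.

**Theorem 3.1 (Exact recovery).** Let $X$ be arbitrary and take $r_Q=\operatorname{rank}(\Pi_QX)$. Suppose that

$$
p_{kt}\ge\min\{1,\ C\chi^2\gamma^2\lambda^2(\mu_k+\nu_t)\}\quad\text{for all }k,t. \tag{3.1}
$$

Then, with probability at least $1-e^{-3\lambda}$, $X$ is the unique minimizer of $R(Z)$ subject to $\mathcal AZ=\mathcal AX$.

The constant does not depend on the number of shifts. A fixed density serves each sequence whose profiles satisfy (3.1).

For point sampling with one group, $\sum_k\mu_k\le Cs$ and $\sum_t\nu_t=s/B$. Summing (3.1) gives the following count.

**Corollary 3.2 (Number of samples).** Under point sampling, every $X$ admits a density satisfying Theorem 3.1 with

$$
\mathbb E|\Omega|\le1+C\gamma^2\lambda^2\,s\,(P+N).
$$

If $\bar r$ is the mean patch rank, this is a fraction $O(\gamma^2\lambda^2\bar r(1/P+1/N))$ of k-t space. The global rank of $X$ may be full. The count cannot be improved in general except for the logarithms, even if the mask is chosen with knowledge of $X$.

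**Proposition 3.3 (Necessary number of samples).** Consider point sampling with one uniform coil, and let $1\le r\le\min(P,N)$. There is a linear space $\mathcal V$ of sequences with all patch ranks at most $2^dr$ that has the following property. For any Borel reconstruction map, almost every $X\in\mathcal V$ is recovered from no mask with fewer than $2^{-d-1}s(P+N)$ samples.

Appendix C gives the proof.

## 4. Overlapping and non-overlapping patches

The profiles in (3.1) are averaged over the shifts. They can therefore be small even when each individual tiling has a highly coherent frame. The next theorem, proved in Appendix D, shows that this can decide whether recovery succeeds.

Recall from [1] that a *Huber potential* is an even differentiable function $\psi$ such that $\dot\psi(u)/u$ is bounded, nonnegative and nonincreasing for $u>0$. The associated regularizer is

$$
R_\psi(Z)=\sum\nolimits'_Q\ \sum_{i=1}^{\min(P,N)}\psi(\sigma_i(\Pi_QZ)).
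$$

**Theorem 4.1 (Benefit of overlap).** Let $n\ge3$. Consider $n^2$ images of size $2n\times2n$, patches of size $n\times n$, one uniform coil, and point sampling at a constant rate $p$. There is a sequence $X$ such that:

(i) If $p\ge C(\log n)^2/n$ and all shifts are used, then $X$ is the unique minimizer of $R$ subject to the data, with probability at least $1-n^{-12}$.

(ii) If $p\le1-1/n$, then with probability at least $1-ne^{1-n}$, $X$ fails to minimize $R$ subject to the data for every single tiling. On the same event it fails to minimize $R_\psi$, for every single tiling and every Huber potential that is strictly increasing on $[0,\infty)$.

## 5. Stable recovery using Huber-based low-rank regularizers

We now allow noise, a nonzero tail $\tau$, and smoothing. Assume that

$$
|u|\le\psi(u)\le|u|+\delta .
$$

This covers the nuclear norm. It also covers $\psi(u)=\sqrt{u^2+\delta^2}$, which is the hyperbola of [1] up to a factor that can be absorbed in $\beta$. Define

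$$
\Psi(Z)=\tfrac12\|\mathcal AZ-Y\|^2+\beta R_\psi(Z),\qquad\kappa=C\chi\sqrt{\frac{n_0\lambda^5}{p_0B}} .
$$

**Theorem 5.1 (Stability).** Fix $X$ and any ranks $r_Q$. Suppose that

$$
p_{kt}\ge\min\{1,\ C\chi^2\gamma^2\lambda^5(\mu_k+n_0\nu_t)\}\quad\text{for all }k,t. \tag{5.1}
$$

With probability at least $1-2e^{-3\lambda}$, the following holds for all $\beta>0$, all $\psi$ as above, and all data with $\|Y-\mathcal AX\|\le\eta$. Every $\hat X$ with $\Psi(\hat X)\le\Psi(X)$ satisfies

$$
\|\hat X-X\|_F\le C\kappa\left(\tau+\delta M+\frac{\eta^2}\beta+\frac{\beta\lambda(s+B)}{p_0}\right). \tag{5.2}
$$

Appendix E gives the proof.

**Remark 5.2.** Take point sampling with one group, and choose $\beta$ to balance the last two terms. Up to logarithmic factors, (5.2) becomes

$$
\frac{\|\hat X-X\|_F}{\sqrt B}\lesssim\frac{\tau/B+\delta P}{\sqrt{p_0}}+\frac{\sqrt{\bar r+1}}{p_0}\,\frac\eta{\sqrt B}.
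$$

The error, tail and noise are now all measured per patch, so the bound remains meaningful for large images.

The tail regularizer of [1] leaves the leading singular values unpenalized. Let $\Psi_{\rm tail}$ be obtained from $\Psi$ by keeping only the terms with $i>r_Q$. Near $X$, this removes the factor $\sqrt{(\bar r+1)/p_0}$ from the noise bound.

**Corollary 5.3 (Tail regularizer).** Assume the event of Theorem 5.1. Let $\tau=0$, and let $\sigma$ be the smallest nonzero singular value of any patch. Suppose that $\beta\ge\kappa\sqrt{p_0}\,\eta$ and $\beta\delta M\le\eta^2$. Then every minimizer of $\Psi_{\rm tail}$ on the ball $\|Z-X\|_F\le\sigma/(8\kappa)$ satisfies

$$
\|\hat X-X\|_F\le12\,\eta/\sqrt{p_0}.
$$

When this bound is smaller than the radius, $\hat X$ is a local minimizer of the unconstrained cost. The same estimates give a linear convergence rate through the standard restart argument [19].

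**Corollary 5.4 (Smoothing with continuation).** Assume the event of Theorem 5.1, with $\tau=\eta=0$. Suppose that $\mathcal AZ_0=Y$ and $R(Z_0)-R(X)\le\epsilon$. Minimize $R_\psi$ over $\{\mathcal AZ=Y\}$ by the accelerated projected gradient method, starting at $Z_0$ and using the hyperbola with $\delta=\epsilon/(4M)$. After $\lceil12\kappa\sqrt M\rceil$ iterations,

$$
R(Z)-R(X)\le\epsilon/2,\qquad\|Z-X\|_F\le\kappa\epsilon .
$$

For point sampling, each halving of $\epsilon$ therefore takes $O(\chi\sqrt{\lambda^5P/p_0})$ iterations. Appendix F proves both corollaries.

## 6. Application in Cartesian dynamic MRI

### 6.1. A signal-independent sampling density

Let $d=1$ and assume (2.3). Suppose that the voxels are divided into compartments, and that voxels in the same compartment share a time course. The total number of compartments is unrestricted.

**Corollary 6.1 (Compartment models).** Suppose that each patch meets at most $r$ compartments, and that each compartment meets each phase-encoding line of a patch in an interval. Suppose also that $\|V_Qe_t\|^2\le\nu$ for all $Q,t$, with $r_Q=\operatorname{rank}(\Pi_QX)$. Then the conclusion of Theorem 3.1 holds for

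$$
p_{kt}=\min\left\{1,\ C_D\lambda^2\left(\frac r{1+|k|/B}+\nu\right)\right\},
$$

where $C_D$ depends only on $D$. The expected fraction of acquired lines is $O_D\big(\lambda^2(r\log(2n_1)/n_1+\nu)\big)$.

Appendix F gives the proof. The density has a densely sampled center, a $1/|k|$ decay, and a constant floor.

### 6.2. Localized coils

Consider point sampling with each coil as its own group. Suppose that each coil sees at most a fraction $\theta$ of the patches, and that $\chi$ and $\gamma$ are bounded. If every patch satisfies $B\|A_kU_Q\|_F^2\le u_k$ and $\|V_Qe_t\|^2\le v_t$, then Definition 2.1 gives

$$
\mu\le\theta\,(\Phi*u)/B,\qquad\nu_t\le\theta v_t .
$$

The sufficient sampling rate is reduced by the factor $\theta$. In this setting the accelerations from parallel imaging and from local low rank multiply.

## 7. Discussion and conclusion

We have shown that the LLR estimator recovers image sequences from undersampled Fourier data, that it is stable under noise and Huber-based smoothing, and that overlap can greatly reduce the number of samples.

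Several limitations remain. The guarantees hold for a fixed sequence and a random mask, and the constants are too conservative to predict acceleration factors for $8\times8$ patches. Theorem 4.1 compares patches of equal size on a constructed sequence, so it does not quantify the gain on typical data. We do not claim that the noise term in (5.2) is optimal. Finally, Corollary 5.3 is local, and it does not show that a descent method reaches the minimizer it describes. A global guarantee for the non-convex regularizers of [1] remains open.

## Appendix A. Properties of the frequency weight

Call a function on $\mathcal K$ a *patch polynomial* if it is a combination of the exponentials $k\mapsto e^{2\pi\mathrm i\sum_ik_iy_i/M_i}$ with $|y_i|<n_i$. For every matrix $Z$, the function $k\mapsto\|A_{kg}\Pi_QZ\|_F^2$ is a nonnegative patch polynomial. Hence so is $k\mapsto\ell_{kg}$. Define the seminorm

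$$
[Z]_{kg}^2=\sum_l\Phi(k-l)\|A_{lg}Z\|_F^2 .
$$

**Lemma A.1.**

(a) We have $\Phi(k)\Phi(l)\le\Phi(k+l)$, $\ B/C\le\sum\Phi^3\le\sum\Phi\le CB$, and $\Phi*\Phi\le CB\Phi$.

(b) Every nonnegative patch polynomial $q$ satisfies $q\le(C/B)\,\Phi*q$.

(c) If, in addition, $w\ge0$ and $\Phi^2*w\le1$, then $\sum wq\le(C/B)\sum q$.

(d) If $Z_Q=\Pi_QZ_Q$ for all $Q$, then $\big[\sum'_QZ_Q\big]_{kg}^2\le C\sum'_Q[Z_Q]_{kg}^2$.

*Proof.* (a) Work in one coordinate at a time. The first claim follows from $1+a+b\le(1+a)(1+b)$, and the sums are elementary. For the convolution, one of $|l_i|$ and $|k_i-l_i|$ is at least $|k_i|/2$. Bound that factor by four times its value at $k_i$ and sum the other.

For the remaining parts, we use the geometric-sum bound

$$
\Big|\sum_{y\in I}e^{2\pi\mathrm ik_iy/M_i}\Big|\le\min\Big\{2n_i,\frac{M_i}{2|k_i|}\Big\}\le\frac{3n_i}{1+|k_i|/B_i}, \tag{A.1}
$$

valid for every interval $I$ of length at most $2n_i$.

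(b) If $B_i\ge4$, put $m_i(y)=2(1-|y|/(2n_i))_+-(1-|y|/n_i)_+$. Otherwise put $m_i\equiv1$. In both cases $m_i=1$ on $|y|<n_i$. Hence $q=K*q$, where $K$ is the Fourier series of $\prod_im_i$ divided by $|\mathcal K|$. Each factor of $K$ is either a combination of two Fejér kernels or, when $B_i<4$, a point mass. By (A.1), $|K|\le C\Phi/B$.

(c) By (a), $\Phi^2*\Phi\ge\Phi\sum\Phi^3\ge B\Phi/C$. Therefore $\Phi*w\le(C/B)\,\Phi*(\Phi^2*w)\le C$. Now apply (b).

(d) Let $F(k)=\prod_i\big|n_i^{-1}\sum_{y=1}^{n_i}e^{2\pi\mathrm ik_iy/M_i}\big|^2$ and $\tilde\Phi=\Phi*F/B$. Then $\tilde\Phi$ is a patch polynomial. We have $F\le C\Phi$, and $F\ge(2/\pi)^{2d}$ when all $|k_i|\le B_i/2$. Thus (a) gives $\Phi/C\le\tilde\Phi\le C\Phi$.

The matrix $\sum_l\tilde\Phi(k-l)A_{lg}^*A_{lg}$ couples only voxels that have equal readout coordinates and differ by less than $n_i$ in each other coordinate. In the corresponding semi-inner product, each $Z_Q$ is orthogonal to all but $4^{d+1}|\Lambda|$ of the terms. Expanding the square proves (d). ∎

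Parts (a) and (b) imply

$$
\ell_{kg}\le C\mu_k,\qquad\Phi*\ell_{\cdot g}\le B\mu,\qquad\Phi(k-l)\mu_l\le\mu_k,\qquad\Phi*\mu\le CB\mu. \tag{A.2}
$$

Finally, assume (2.3). The matrix $A_k\Pi_QA_l^*$ is block diagonal in $x_0$. Each block is $|\mathcal K|^{-1}$ times an exponential sum of $SS^*$ over a box. Telescoping in each coordinate writes $SS^*$ on this box as a combination of indicators of sub-boxes. The coefficients are mixed differences of $SS^*$, and their norms sum to at most $3^dD^2$. Applying (A.1) to each sub-box gives $\gamma\le CD^2$.

## Appendix B. Proof of Theorem 3.1

We allow arbitrary ranks $r_Q$ for later use. Define orthogonal projectors on $\mathbb C^{M\times N}$ by

$$
\mathcal N_QZ=(\Pi_Q-U_Q)Z(I-V_Q),\qquad\mathcal T_QZ=U_QZ+\Pi_QZV_Q-U_QZV_Q .
$$

Put $\mathcal T=\sum'_Q\mathcal T_Q$ and $\rho(H)=\sum'_Q\|\mathcal N_QH\|_*$. Then $0\preceq\mathcal T\preceq\mathcal I$ and $\mathcal I-\mathcal T=\sum'_Q\mathcal N_Q$. Let $J=\lceil20\lambda\rceil$ and $\omega=3\sqrt{J(s+B)/p_0}$.

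**Proposition B.1.** Under (3.1), with probability at least $1-e^{-3\lambda}$, every $H$ satisfies

$$
R(X+H)-R(X)\ge\tfrac12\rho(H)-2\tau-\omega\|\mathcal AH\|, \tag{B.1}
$$

$$
\|H\|_F\le\frac{3J}{p_0}\big(\|\mathcal AH\|+\rho(H)\big). \tag{B.2}
$$

Theorem 3.1 follows. If $\tau=0$, $\mathcal AH=0$ and $H\neq0$, then (B.2) gives $\rho(H)>0$, and (B.1) gives $R(X+H)>R(X)$.

To prove the proposition, we may assume $\mu_k,\nu_t>0$. Adding a sufficiently small constant to both profiles preserves (A.2), and preserves (3.1) with half the constant.

### B.1. Three norms

Define

$$
\|Z\|_{\rm ent}=\max_{k,g,t}\frac{\|A_{kg}Ze_t\|}{\sqrt{B\mu_k\nu_t}},\quad
\|Z\|_{\rm col}^2=\max_{g,t}\frac{\sum_k\|A_{kg}Ze_t\|^2}{B\nu_t},\quad
\|Z\|_{\rm row}^2=\max_{k,g}\frac{[Z]_{kg}^2}{B\mu_k}.
$$

Let $\|Z\|_\#$ be the largest of the three norms.

**Lemma B.2.** If $Z_Q=\Pi_QZ_Q$ and $\|Z_Q\|\le1$ for all $Q$, then

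$$
\Big\|\sum\nolimits'_QU_QZ_Q\Big\|_{\rm row}\le C,\quad
\Big\|\sum\nolimits'_QZ_QV_Q\Big\|_{\rm col}\le1,\quad
\Big\|\sum\nolimits'_QU_QZ_QV_Q\Big\|_\#\le C .
$$

*Proof.* Lemma A.1(d) and (A.2) give

$$
\Big[\sum\nolimits'_QU_QZ_Q\Big]_{kg}^2\le C\sum_l\Phi(k-l)\ell_{lg}\le CB\mu_k .
$$

For the second bound, only patches in $\mathcal Q_g$ contribute. By (2.1) and Jensen's inequality at each voxel, the numerator in the column norm is at most $\sum'_{Q\in\mathcal Q_g}\|Z_QV_Qe_t\|^2\le B\nu_t$.

These two bounds also control the row and column norms of the third sum. For its entry norm, Cauchy–Schwarz gives

$$
\sum\nolimits'_{Q\in\mathcal Q_g}\|A_{kg}U_Q\|_F\|V_Qe_t\|\le\sqrt{\ell_{kg}B\nu_t}\le C\sqrt{B\mu_k\nu_t}.\qquad∎
$$

### B.2. One batch of samples

Write $\Omega$ as a union of $J$ independent masks with probabilities $q_{kt}=1-(1-p_{kt})^{1/J}\ge p_{kt}/J$. For one of these masks, with indicators $b_{kt}$, put

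$$
\mathcal RZ=\sum_{k,t}\frac{b_{kt}}{q_{kt}}A_k^*A_kZe_te_t^*,\qquad\xi_{kt}=1-\frac{b_{kt}}{q_{kt}} .
$$

The variables $\xi_{kt}$ are independent and centered, and they vanish when $p_{kt}=1$. Let $\varepsilon=1/(C_1\chi\gamma)$, where $C_1$ is a large constant, and let $\Theta=100\lambda/\varepsilon^2$. If the constant in (3.1) is large enough, then both $|\xi_{kt}|$ and $\mathbb E\xi_{kt}^2$ are at most $1/(\Theta(\mu_k+\nu_t))$.

We use the following instance of the matrix Bernstein inequality [20, Theorem 1.6]. Suppose that fixed $d_1\times d_2$ matrices $G_{kt}$ satisfy

$$
\|G_{kt}\|\le a(\mu_k+\nu_t),\qquad
\Big\|\sum\frac{G_{kt}G_{kt}^*}{\mu_k+\nu_t}\Big\|\le a^2,\qquad
\Big\|\sum\frac{G_{kt}^*G_{kt}}{\mu_k+\nu_t}\Big\|\le a^2. \tag{B.3}
$$

Then $\|\sum\xi_{kt}G_{kt}\|\le a\varepsilon$, except with probability at most $(d_1+d_2)e^{-3\Theta\varepsilon^2/8}$. For vectors, the last two conditions follow from $\sum\|G_{kt}\|^2/(\mu_k+\nu_t)\le a^2$.

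**Lemma B.3.** Fix $Z$ and let $\Xi=(\mathcal I-\mathcal R)Z$. With probability at least $1-e^{-20\lambda}$,

$$
\max_Q\|\Pi_Q\Xi\|\le C\chi\varepsilon\|Z\|_\#,\qquad
\|\mathcal T\Xi\|_\#\le\tfrac12\|Z\|_\#,\qquad
\|\mathcal T^{1/2}(\mathcal I-\mathcal R)\mathcal T^{1/2}\|\le\tfrac12 .
$$

*Proof.* Normalize $\|Z\|_\#=1$. Write $\Xi=\sum_h\Xi^h$, where, for a fixed group $h$,

$$
\Xi^h=\sum_{l,t}\xi_{lt}A_{lh}^*z_{lt}e_t^*,\qquad z_{lt}=A_{lh}Ze_t .
$$

We apply (B.3) four times.

*Patch norms.* Take $G_{lt}=\Pi_QA_{lh}^*z_{lt}e_t^*$. By (2.1) and the entry norm, $\|G_{lt}\|\le\sqrt{\mu_l\nu_t}$. The last matrix in (B.3) is diagonal, with entries at most $\sum_l\|z_{lt}\|^2/(B\nu_t)\le1$.

For the other variance, fix a unit vector $v$ and put

$$
q(l)=\|A_{lh}\Pi_Qv\|^2,\qquad w(l)=\frac{\|A_{lh}Z\|_F^2}{B\mu_l}.
$$

Then $\sum q\le1$. Since $\Phi(k-l)/\mu_l\le1/\mu_k$, the row norm gives $\Phi^2*w\le1$. Lemma A.1(c) now yields

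$$
\sum_{l,t}\frac{\|G_{lt}^*v\|^2}{\mu_l+\nu_t}\le B\sum_lw(l)q(l)\le C.
$$

Thus $a=C$ is admissible. Each patch belongs to at most $\chi$ of the sets $\mathcal Q_h$, which proves the first claim.

*Spatial subspaces.* Fix $t$ and take $G_{lt}=\bar U^{1/2}A_{lh}^*z_{lt}$. Then $\|G_{lt}\|^2\le C\mu_l\|z_{lt}\|^2$. The entry norm gives the first condition in (B.3) with $a=C\sqrt{B\nu_t}$, and the column norm gives the variance condition. Hence

$$
\|\bar U^{1/2}\Xi^he_t\|\le C\varepsilon\sqrt{B\nu_t}. \tag{B.4}
$$

*Temporal subspaces.* Fix $k,g$. Let $G_{lt}$ be the vector formed by stacking, over all $Q$, the matrices

$$
|\Lambda|^{-1/2}A_{kg}\Pi_QA_{lh}^*z_{lt}e_t^*V_Q .
$$

By (2.2), the entry norm and (A.2),

$$
\|G_{lt}\|^2\le\frac{\gamma^2}B\Phi(k-l)\nu_t\|z_{lt}\|^2\le\gamma^2\mu_k\nu_t^2 .
$$

The first of these inequalities and the row norm give $\sum\|G_{lt}\|^2/\nu_t\le\gamma^2\mu_k$. Thus $a=\gamma\sqrt{\mu_k}$ is admissible. Only groups $h\sim g$ contribute, so

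$$
\Big(\sum\nolimits'_Q\|A_{kg}\Pi_Q\Xi V_Q\|_F^2\Big)^{1/2}\le\chi\gamma\varepsilon\sqrt{\mu_k}. \tag{B.5}
$$

We can now bound the three terms of

$$
\mathcal T\Xi=\bar U\Xi+\sum\nolimits'_Q\Pi_Q\Xi V_Q-\sum\nolimits'_QU_Q\Xi V_Q .
$$

Lemma B.2 and the first claim bound by $C\chi\varepsilon$ the row norm of the first term, the column norm of the second, and all three norms of the third.

For the first term, $A_{kg}\bar U\Xi^h=0$ unless $h\sim g$. Moreover, $\|\bar U\|\le1$ and $\|A_{kg}\bar U^{1/2}\|^2\le C\mu_k$. By (B.4), its column and entry norms are at most $C\chi\varepsilon$.

For the second term, (B.5) and Cauchy–Schwarz bound the entry norm by $\chi\gamma\varepsilon$. Lemma A.1(d), (B.5) and $\Phi*\mu\le CB\mu$ bound the row norm by $C\chi\gamma\varepsilon$. Taking $C_1$ large proves the second claim.

*Operator bound.* For any vector $z$,

$$
\|\mathcal T_Q(ze_t^*)\|_F^2\le\|U_Qz\|^2+\|\Pi_Qz\|^2\|V_Qe_t\|^2. \tag{B.6}
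$$

Apply this to each term of $A_k^*v=\sum_gA_{kg}^*v_g$. At most $\chi$ terms meet a given patch, so

$$
\|\mathcal T^{1/2}(A_k^*ve_t^*)\|_F^2\le C\chi(\mu_k+\nu_t)\|v\|^2 .
$$

Consequently, $\mathcal T^{1/2}(\mathcal I-\mathcal R)\mathcal T^{1/2}=\sum\xi_{kt}G_{kt}$ with positive semidefinite operators satisfying $\|G_{kt}\|\le C\chi(\mu_k+\nu_t)$ and $\sum G_{kt}=\mathcal T\preceq\mathcal I$. Thus $a=C\chi$ is admissible, and the third claim follows.

The number of applications of (B.3), and each dimension involved, is at most $e^{5\lambda}$. A union bound completes the proof. ∎

### B.3. Construction of the certificate

Let $E_Q=\sum_{i\le r_Q}u_iv_i^*$ be formed from the leading singular vectors of $\Pi_QX$, and let $Z_0=\sum'_QE_Q$. With $\mathcal R_j$ corresponding to batch $j$, define

$$
\Xi_j=(\mathcal I-\mathcal R_j)Z_{j-1},\qquad Z_j=\mathcal T\Xi_j,\qquad1\le j\le J.
$$

The matrix $Z_{j-1}$ is independent of batch $j$. Lemma B.3 therefore holds for all batches with probability at least $1-Je^{-20\lambda}\ge1-e^{-3\lambda}$.

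Lemma B.2 gives $\|Z_0\|_\#\le C$. For $C_1$ large, it follows that $\|\Pi_Q\sum_j\Xi_j\|\le1/4$ for every $Q$. Telescoping gives

$$
Z_0=\sum_j\mathcal R_jZ_{j-1}+\sum\nolimits'_Q\mathcal N_Q\Big(\sum_j\Xi_j\Big)+Z_J. \tag{B.7}
$$

Since $E_Q=\mathcal T_QE_Q$, Cauchy–Schwarz gives $|\langle Z_0,H\rangle|\le\sqrt s\,\|\mathcal T^{1/2}H\|_F$ for all $H$. Hence $Z_0=\mathcal T^{1/2}W_0$ for some $W_0$ with $\|W_0\|_F\le\sqrt s$. The third claim of Lemma B.3 then gives $Z_j=\mathcal T^{1/2}W_j$ with $\|W_j\|_F\le2^{-j}\sqrt s$, and

$$
\langle Z_{j-1},\mathcal R_jZ_{j-1}\rangle\le\tfrac32\,4^{1-j}s .
$$

Also, $\langle H,\mathcal R_jH\rangle\le(J/p_0)\|\mathcal AH\|^2$. Therefore

$$
\Big|\Big\langle\sum_j\mathcal R_jZ_{j-1},H\Big\rangle\Big|\le\sqrt{6Js/p_0}\,\|\mathcal AH\|. \tag{B.8}
$$

To prove (B.2), put $H^\perp=(\mathcal I-\mathcal T)H$, so that $\|H^\perp\|_F\le\rho(H)$. In the identity

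$$
\mathcal T^{1/2}H=\mathcal T^{1/2}\mathcal R_1H+\mathcal T^{1/2}(\mathcal I-\mathcal R_1)\mathcal TH+\mathcal T^{1/2}(\mathcal I-\mathcal R_1)H^\perp,
$$

the three terms have norms at most $(J/p_0)\|\mathcal AH\|$, $\frac12\|\mathcal T^{1/2}H\|_F$, and $(J/p_0)\rho(H)$. Together with $\|H\|_F\le\|\mathcal T^{1/2}H\|_F+\rho(H)$, this proves (B.2).

Our choice of $J$ ensures $2^{-J}\,3J/p_0\le1/(4\sqrt M)$. Since $s\le M$, (B.2) implies

$$
|\langle Z_J,H\rangle|\le\tfrac14\sqrt s\,\|\mathcal AH\|+\tfrac14\rho(H). \tag{B.9}
$$

Finally, apply the subgradient inequality for the nuclear norm at the rank-$r_Q$ truncation of each patch. With the triangle inequality for the tails, this gives

$$
R(X+H)-R(X)\ge\operatorname{Re}\langle Z_0,H\rangle+\rho(H)-2\tau .
$$

The middle term of (B.7) contributes at most $\frac14\rho(H)$ to $|\langle Z_0,H\rangle|$. Bounds (B.8) and (B.9) control the other two terms, and (B.1) follows. ∎

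## Appendix C. Proof of Proposition 3.3

Sequences whose rows lie in a fixed $r$-dimensional space form a linear space of dimension $rM=rBP$. Fixing instead an $r$-dimensional column space on each tile of one tiling gives dimension $rBN$. A shifted patch meets at most $2^d$ tiles, so in both spaces all patch ranks are at most $2^dr$, and $s\le2^drB$.

Let $\mathcal V$ be the larger space. Then $\dim\mathcal V\ge2^{-d-1}s(P+N)$. For a mask with fewer than $\dim\mathcal V$ samples, every fiber of $\mathcal A$ in $\mathcal V$ has positive dimension. The reconstruction map is correct on at most one point of each fiber. By Fubini's theorem it succeeds only on a null set, and there are finitely many masks. ∎

## Appendix D. Proof of Theorem 4.1

Choose $2n$ orthonormal row vectors $v_{j,m}$, with $1\le j\le n$ and $m\in\{0,1\}$, that vanish on the first $n$ frames and have constant modulus on the remaining $n^2-n$ frames. Fourier vectors provide such a choice.

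Divide each line $y_2\equiv j\pmod n$ into two circular segments of length $n$, starting at $y_1=j+mn$. Give the first voxel of segment $m$ the time course $v_{j,m}+n^{-1/2}e_j^*$, and its last voxel the time course $v_{j,m}-n^{-1/2}e_j^*$. Set all other voxels to zero.

(i) Every patch contains one line for each $j$, with two nonzero voxels on that line. Different lines have orthogonal row spaces. The $2n$ nonzero rows are linearly independent, so $U_Q$ is the coordinate projector onto these voxels. Hence $\ell_{kg}=2/n$ and $\mu_k\le C/n$.

If the left edge of the patch is congruent to $j$, the two rows on line $j$ span $\{v_{j,m},e_j^*\}$. This happens for a fraction $1/n$ of the patches. Otherwise they come from different segments, and their Gram matrix is at least $I$. Their leverage is then at most $2/n$ on frame $j$.

In either case, each line contributes at most $2/(n^2-n)$ to the leverage of a frame $t>n$. Thus $\nu_t\le3/n$ for all $t$, and Theorem 3.1 applies.

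(ii) For $j\le n$, frame $j$ is proportional to the difference of the indicators of two adjacent cosets of $(n\mathbb Z)^2$. It has $n^2-n$ nonzero Fourier coefficients. Except with probability $np^{n^2-n}\le ne^{1-n}$, the mask misses at least one of these coefficients in each of the $n$ frames.

Consider a tiling whose left edges are congruent to $j$. Replace frame $j$ by its zero-filled reconstruction $w$. This preserves the data, and $\|w\|<\|Xe_j\|$.

The function $\phi(u)=\psi(\sqrt u)-\psi(0)$ is concave and strictly increasing; for the nuclear norm take $\phi(u)=\sqrt u$. Up to an additive constant, the penalty of a tile matrix $Z$ is $\operatorname{tr}\phi(ZZ^*)$. Rotfel'd's inequality [21] states that

$$
\operatorname{tr}\phi(G_1+G_2)\le\operatorname{tr}\phi(G_1)+\operatorname{tr}\phi(G_2)
$$

for positive semidefinite $G_1,G_2$. Equality holds when their ranges are orthogonal.

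In each of the four tiles, column $j$ of $X$ is orthogonal to all other columns and has squared norm $\|Xe_j\|^2/4$. The replacement therefore changes the regularizer by at most

$$
\sum_Q\phi(\|\Pi_Qw\|^2)-4\phi(\|Xe_j\|^2/4)\le4\phi(\|w\|^2/4)-4\phi(\|Xe_j\|^2/4)<0.\qquad∎
$$

## Appendix E. Proof of Theorem 5.1

We first improve (B.2) to

$$
\|H\|_F\le\sqrt{2/p_0}\,\|\mathcal AH\|+\kappa\rho(H)\quad\text{for all }H. \tag{E.1}
$$

We use the Hilbert-space Hoeffding inequality [22]. For independent centered vectors with $\|Y_i\|\le c_i$, it gives

$$
\mathbb P\Big(\Big\|\sum Y_i\Big\|\ge u\Big)\le2\exp\Big(-\frac{u^2}{2\sum c_i^2}\Big).
$$

The next lemma is the argument of [17] for vector-valued measurements.

**Lemma E.1.** Let $\mathcal F_1,\dots,\mathcal F_m$ be linear maps into Euclidean spaces, and let $b_i$ be independent Bernoulli variables with means $p_i$. Let $\mathcal C$ lie in the convex hull of $n_a$ points, called atoms, where $m,n_a\le e^{C\lambda}$. Suppose that $\sum_i\|\mathcal F_iH\|^2\le1$ on $\mathcal C$, and that $\|\mathcal F_ia\|^2\le K^2p_i$ for all atoms $a$ whenever $p_i<1$. If $K\lambda^2\le1$, then with probability at least $1-e^{-4\lambda}$,

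$$
\Delta:=\sup_{H\in\mathcal C}\Big|\sum_i(b_i/p_i-1)\|\mathcal F_iH\|^2\Big|\le CK\lambda^2 .
$$

*Proof.* Discard indices with $p_i=1$ and put $\|H\|_\diamond=\max_i\|\mathcal F_iH\|/\sqrt{p_i}$. Given $H\in\mathcal C$, draw $l$ independent atoms with mean $H$. By Hoeffding's inequality and a union bound, their average is within $CK\sqrt{\lambda/l}$ of $H$ with positive probability. There are at most $\min\{n_a^l,(l+1)^{n_a}\}$ such averages. For $0<u\le2K$, the covering numbers therefore satisfy

$$
\log N(u)\le\min\{CK^2\lambda^2/u^2,\ n_a\log(2+CK^2\lambda/u^2)\}.
$$

Splitting the integral at $u=K/n_a$ gives $\int_0^{2K}\sqrt{\log N(u)}\,du\le CK\lambda^2$.

Let $\epsilon_i$ be independent signs. Conditionally on the $b_i$, the process $\sum_i\epsilon_ib_i\|\mathcal F_iH\|^2/p_i$ has subgaussian increments for the metric $2\sqrt{1+\Delta}\,\|\cdot\|_\diamond$. At any fixed point its variance proxy is at most $K^2(1+\Delta)$.

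Dudley's inequality in tail form [23, Theorem 8.1.6] bounds the $L^q$ norm of the oscillation by a constant times the sum of the entropy integral and $\sqrt q$ times the diameter. With $q=4\lambda$, symmetrization yields

$$
\|\Delta\|_{L^q}\le CK\lambda^2\sqrt{1+\|\Delta\|_{L^q}} .
$$

Thus $\|\Delta\|_{L^q}\le CK\lambda^2$, and Markov's inequality finishes the proof. ∎

To construct atoms, let $\mathcal L$ be a linear map on $\mathbb C^n$, with $n\le e^{C\lambda}$. Choose independent signs $\epsilon_j$ and put $h_l=(\epsilon_je^{2\pi\mathrm ijl/n})_j$. These vectors are orthogonal and have norm $\sqrt n$, so every unit vector is $\sum c_lh_l$ with $\sum|c_l|\le1$. The image of the unit ball under $\mathcal L$ therefore lies in the convex hull of the points $\pm2\mathcal Lh_l$ and $\pm2\mathrm i\mathcal Lh_l$. By Hoeffding's inequality, the signs can be fixed so that all these atoms satisfy

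$$
\|\mathcal F_ia\|^2\le C\lambda\|\mathcal F_i\mathcal L\|_F^2\quad\text{for all }i. \tag{E.2}
$$

Fix a group $g$ and take $\mathcal F_{kt}H=A_{kg}He_t$. Apply this construction to the maps

$$
\mathcal L_0\big((Z_Q)_{Q\in\mathcal Q_g}\big)=|\Lambda|^{-1/2}\sum_{Q\in\mathcal Q_g}\mathcal T_QZ_Q,\qquad\mathcal L_QZ=\kappa^{-1}\Pi_QZ .
$$

By (B.6) and (2.1),

$$
\|\mathcal F_{kt}\mathcal L_0\|_F^2\le\ell_{kg}+n_0\nu_t,\qquad\|\mathcal F_{kt}\mathcal L_Q\|_F^2\le\frac{n_0}{B\kappa^2}. \tag{E.3}
$$

Given $H$, put

$$
H^g=\sum\nolimits'_{Q\in\mathcal Q_g}\Pi_QH,\quad
\rho_g=\sum\nolimits'_{Q\in\mathcal Q_g}\|\mathcal N_QH\|_*,\quad
m_g^2=\sum\nolimits'_{Q\in\mathcal Q_g}\|\Pi_QH\|_F^2+\kappa^2\rho_g^2 .
$$

Then $\mathcal F_{kt}H=\mathcal F_{kt}H^g$ and $\|H^g\|_F\le m_g$.

Split $\Pi_QH=\mathcal T_QH+\mathcal N_QH$. When $m_g>0$, this writes $H^g/m_g$ as the image of a point of the unit ball under $\mathcal L_0$, plus a convex combination of such images under the maps $\mathcal L_Q$. Thus all matrices $H^g/m_g$ lie in the convex hull of the doubled atoms, of which there are at most $8M^2N$.

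By (E.2), (E.3), (5.1) and the definition of $\kappa$, Lemma E.1 applies with $K\lambda^2$ an arbitrarily small multiple of $1/\chi$, provided the constants in (5.1) and $\kappa$ are large. There are at most $e^\lambda$ groups. With probability at least $1-e^{-3\lambda}$, every $H$ therefore satisfies

$$
\|H\|_F^2-\sum_{(k,t)\in\Omega}\frac{\|A_kHe_t\|^2}{p_{kt}}\le\frac1{2\chi}\sum_gm_g^2\le\frac12\|H\|_F^2+\frac12\kappa^2\rho(H)^2 .
$$

The last step uses that each patch belongs to at most $\chi$ sets $\mathcal Q_g$. This proves (E.1).

The event of Theorem 5.1 is the one on which both (B.1) and (E.1) hold. Put $H=\hat X-X$ and $u=\|\mathcal AH\|$. Since $R\le R_\psi\le R+\delta M$, the inequality $\Psi(\hat X)\le\Psi(X)$ and (B.1) give

$$
\tfrac12u^2+\tfrac\beta2\rho(H)\le(\eta+\beta\omega)u+\beta(2\tau+\delta M).
$$

With $\zeta=(\eta+\beta\omega)^2/\beta+2\tau+\delta M$, this implies $\frac14u^2+\frac\beta2\rho(H)\le\beta\zeta$. Hence $\rho(H)\le2\zeta$ and $u\le2\sqrt{\beta\zeta}\le2\zeta/\omega$. Since $\sqrt{p_0}\,\omega\ge3\sqrt B$ and $\kappa\ge B^{-1/2}$, (E.1) yields $\|H\|_F\le3\kappa\zeta$. This proves (5.2). ∎

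## Appendix F. Proofs of Corollaries 5.3, 5.4 and 6.1

**Corollary 5.3.** Fix a patch and let $Z=\sum_{i\le r_Q}\sigma_iu_iv_i^*$ be a best rank-$r_Q$ approximation of $\Pi_Q(X+H)$. Then $e:=\|Z-\Pi_QX\|_F\le2\|\Pi_QH\|_F$.

Put $a_i=\|(I-U_Q)u_i\|$ and $b_i=\|(I-V_Q)v_i\|$. We have $\sum\sigma_i^2a_i^2=\|(I-U_Q)Z\|_F^2\le e^2$. The projector $U=\sum u_iu_i^*$ has the same rank as $U_Q$, so

$$
\sum a_i^2=\|(I-U)U_Q\|_F^2\le\sigma^{-2}\|(I-U)\Pi_QX\|_F^2\le e^2/\sigma^2 .
$$

The same bounds hold for the $b_i$. Cauchy–Schwarz gives $\|\mathcal N_QZ\|_*\le\sum\sigma_ia_ib_i\le e^2/\sigma$. Since $\mathcal N_QX=0$, summing over patches yields

$$
\rho(H)\le T(X+H)+4\|H\|_F^2/\sigma,\qquad T(W):=\sum\nolimits'_Q\sum_{i>r_Q}\sigma_i(\Pi_QW).
$$

For a minimizer $\hat X=X+H$ on the ball, $\Psi_{\rm tail}(\hat X)\le\Psi_{\rm tail}(X)\le\frac32\eta^2$. Thus $\|\mathcal AH\|\le3\eta$ and $T(\hat X)\le3\eta^2/(2\beta)$. By (E.1),

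$$
\|H\|_F\le\big(3\sqrt2+\tfrac32\big)\eta/\sqrt{p_0}+\tfrac12\|H\|_F,
$$

which proves the claim. ∎

**Corollary 5.4.** For feasible $Z$, (B.1) and (E.1) give $\|Z-X\|_F\le2\kappa(R(Z)-R(X))$. The hyperbola regularizer on one matrix is convex and has a $(1/\delta)$-Lipschitz gradient [1]. The same holds for $R_\psi$, because $\sum'_Q\Pi_Q=I$.

For any feasible comparison point, and in particular for $X$, the accelerated projected gradient method satisfies [24]

$$
R_\psi(Z_m)-R_\psi(X)\le\frac{2\|Z_0-X\|_F^2}{\delta m^2}.
$$

Hence $R(Z_m)-R(X)\le\epsilon/4+32M\kappa^2\epsilon/m^2\le\epsilon/2$ when $m\ge12\kappa\sqrt M$. The distance bound follows from the first inequality. ∎

**Corollary 6.1.** Group by readout strips. Then $\chi\le3$, and each $\mathcal Q_g$ contains at most $2B$ patches of each tiling. If $W$ ranges over the nonempty intersections of compartments with $Q$, then $U_Q\preceq\sum_W1_W1_W^*/|W|$.

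On a line where $W$ occupies an interval $I$, the exponential sum of $S$ has norm at most $|I|$. By summation by parts and (A.1), its norm is also at most $CDn_1\Phi(k)^{1/2}$. Multiplying these bounds and summing over lines gives

$$
\|A_k1_W\|^2\le CD\,|W|\,\Phi(k)^{1/2}/B.
$$

Therefore $\ell_{kg}\le CDr\,\Phi(k)^{1/2}$.

Splitting the convolution sum at $|l|=|k|/2$ gives $\Phi*\Phi^{1/2}\le CB\Phi^{1/2}$. Hence $\mu_k\le CDr/(1+|k|/B)$, while $\nu_t\le2\nu$. Theorem 3.1 applies, and averaging the density over $k$ gives the stated fraction. ∎
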